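# The Exponential Cost of K in Learning Anomaly Detectors from Quantized K-NN Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately multivariate $p$-values can be learned, in the uniform norm, from $K$-NN ranks quantized to a fixed number of levels, as in the RankAD algorithm. The learner may use any model class and regularizer. We require that it minimizes its objective exactly, with fixed tie-breaking, and that the objective never rewards raising the score of a lowest-level point. For Lipschitz densities on the $d$-dimensional torus that are bounded below and have no flat parts, and for $K=o(n)$, the best worst-case error is of order
$$\min\Big\{1,\ \big(e^{(I+o(1))K}\,\log n/n\big)^{1/(d+2)}\Big\}.$$
Here $o(1)\to0$ as $K\to\infty$, and $I>0$ is an explicit large deviation rate determined by the density class. Thus only bounded $K$ gives the minimax rate, and uniform consistency is lost at the sharp threshold $K=(\log n)/I$. In particular, no preassigned sequence of kernels and regularization parameters makes three-level RankAD with $K=\lfloor\sqrt n\rfloor$ uniformly consistent on this class.

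## 1 Introduction

Anomaly detection asks whether a new observation is plausible under a distribution known only through nominal samples. The standard non-parametric target is the family of minimum volume sets (Scott and Nowak, 2006). These are the upper level sets of a single function, the multivariate $p$-value.

Nearest neighbor methods estimate these sets by ranking points according to their $K$-NN distances (Hero, 2006; Zhao and Saligrama, 2009; Qian and Saligrama, 2012). The RankAD algorithm of Qian, Root and Saligrama (2015) removes the neighbor search from the test stage. A *teacher* ranks the training points by average $K$-NN distance and quantizes the ranks to $m$ levels, with $m=3$ in practice. A *student*, a kernel ranking SVM, is then fitted to the levels.

That paper states pointwise consistency for $K=O(\sqrt n)$. It argues the unquantized case and regards quantization as statistically harmless. The companion papers (Qian et al., 2014; Root et al., 2016) also analyze unquantized ranks. We know of no earlier lower bound for learning from the quantized ones.

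One would expect a more accurate teacher, or a richer student, to give a better detector. In this paper we show that, for fixed $m$ and worst-case uniform error, each additional neighbor instead divides the effective sample size by a constant, asymptotically $e^{I}$. The lower bound holds for every model class, as long as the student exactly minimizes an objective that is monotone in the scores of the lowest-level points. A simple student of this kind matches it. The classical condition for uniform consistency of the $K$-NN density estimate is $K/\log n\to\infty$ with $K=o(n)$ (Devroye and Wagner, 1977). Throughout that regime, every such student fails to be uniformly consistent.

The cause is a sign reversal. Additional lowest-level points in a region are evidence of higher density, but the objective responds by pushing the region's score down. The student can therefore use only the rare occasions on which the teacher wrongly promotes a point from that region.

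Several ingredients have precedents. The benefit of noise before quantization is familiar as dithering (Schuchman, 1964) and from one-bit matrix completion (Davenport et al., 2014). Cho and Hariharan (2019) observed that better teachers can produce worse students, and attributed this to limited student capacity; our bound holds at any capacity. Lecué (2007) proved lower bounds for penalized empirical risk minimization in a different problem, aggregation. Our Lemma 1 is the revealed-preference argument of economics (Samuelson, 1938). The rate $(\log n/n)^{1/(d+2)}$ and the use of bumps with Fano's inequality are classical (Stone, 1982; Tsybakov, 2009). Our contributions are the reduction that hides the lowest-level points from the student, and the resulting sharp dependence on $K$.

Sections 2 and 3 describe the setting and the teacher. Section 4 defines the students, and Section 5 states the results. The main proofs are in the appendix.

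## 2 Problem Setting & Motivation

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb T=[-\frac12,\frac12)^d$. We use the periodic Euclidean distance, which removes the boundary bias of $K$-NN statistics. The target is
$$p(x)=P\big(f(X)\le f(x)\big).$$
We measure an estimate $\hat p$ by $\sup_x|\hat p(x)-p(x)|$. If this error is at most $e$, then at every level $\alpha$ the test $\hat p\le\alpha$ flags all points with $p\le\alpha-e$ and none with $p>\alpha+e$.

Fix $m\ge2$, and define $t_f$ by $P(f(X)\le t_f)=1/m$. For $\rho\in(0,1)$ and $L\ge1$, let $\mathcal F=\mathcal F(\rho,L)$ be the class of densities such that:

1. $f$ is $L$-Lipschitz and $1/L\le f\le L$;
2. $P(|f(X)-s|\le u)\le Lu$ for all $s,u>0$;
3. $\min f\ge\rho\,t_f$.

The first two are the regularity conditions of Qian, Root and Saligrama (2015), with an explicit upper bound on $f$. The third records how far the density may fall below the lowest quantization threshold.

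## 3 Quantized Scores Based on the K-NN Graph

Let $G_i$ be the average distance from $X_i$ to its $K$ nearest neighbors among the other sample points. The teacher assigns the level
$$y_i=1+\Big\lfloor \tfrac mn\,\#\{j:G_j>G_i\}\Big\rfloor\in\{1,\dots,m\}.$$
We call $i$ *low* if $y_i=1$, and *high* otherwise.

Let $v$ be the volume of the unit ball, and put
$$\kappa=\frac d{d+1},\qquad r(s)=\kappa\Big(\frac K{nvs}\Big)^{1/d}.$$
For large $K$, $r(s)$ is the typical value of $G_i$ where the density is $s$. Define $\hat f_i$ by $G_i=r(\hat f_i)$, and let $\hat t$ be the $\lceil n/m\rceil$-th smallest of the $\hat f_i$. Then $i$ is high exactly when $\hat f_i>\hat t$.

A point of density $\rho t_f$ turns out to be high with probability about $e^{-I(\rho)K}$. To define $I$, let $U$ be uniform on $[0,1]$ and set
$$\Lambda(z)=\sup_{\theta\ge0}\big\{-\theta z-\log E e^{-\theta U^{1/d}}\big\},$$
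$$I(\rho)=\min_{\rho\le s\le1}\Big\{s-1-\log s+\Lambda\big(\kappa(\rho/s)^{1/d}\big)\Big\}.$$
The two terms $s-1-\log s$ and $\Lambda(\cdot)$ are continuous and nonnegative, and they do not vanish together when $\rho<1$. Hence $I$ is continuous and positive on $(0,1)$. Also $I(\rho)\to\infty$ as $\rho\to0$, because one of $s$ and $\rho/s$ is at most $\sqrt\rho$. We write $I$ for $I(\rho)$.

## 4 Anomaly Detection Algorithms

### 4.1 Monotone students

Let $\mathcal D$ consist of all the levels $y_i$ and the positions of the high points. A *monotone rule* specifies, for each value of $\mathcal D$:

- a set $\mathcal G$ of real functions on $\mathbb T$, with a total order for breaking ties;
- an objective $\Phi(g,u)$ that is nondecreasing in each coordinate of $u=(u_j)_{j\text{ low}}$.

Its output is the first minimizer over $\mathcal G$ of
$$\Psi(g)=\Phi\big(g,(g(X_j))_{j\text{ low}}\big).$$
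We assume that the output exists and is measurable. Larger scores mean more nominal points.

A *monotone student with $J$ rules* fixes $J$ such rules in advance. It selects one of them, using the whole sample in any way, and obtains a score $g$. It reports $\hat p=\varphi\circ g$, where $\varphi$ is nondecreasing and may also depend on the whole sample.

**Remark 1:** RankAD minimizes
$$\tfrac12\|g\|^2+C\sum_{y_i>y_j}\big(1-g(X_i)+g(X_j)\big)_+$$
and reports the empirical rank of $g(x)$. A low point occurs only in the role of $X_j$, and the minimizer is unique. So RankAD is a monotone student for every kernel and every $C$. The definition equally covers any nonincreasing pairwise loss, with any model class and regularizer.

**Remark 2:** Cross validation over a preassigned grid of $J$ settings is covered. A grid rescaled by a statistic of the whole sample is not.

We use only the following property of monotone rules.

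**Lemma 1.** *Let two samples $X,X'$ have the same $\mathcal D$, and let a monotone rule output $g$ and $g'$ on them. If $g(X_j)\ge g(X'_j)$ and $g'(X'_j)\ge g'(X_j)$ for every low $j$, then $g=g'$.*

**Proof.** Monotonicity and optimality give
$$\Psi'(g)\le\Psi(g)\le\Psi(g')\le\Psi'(g')\le\Psi'(g).$$
So both functions minimize both objectives, and each is first in the same order. ∎

For example, suppose $X'$ is obtained by moving some low points from a region $A$ to a region $A'$. A density estimate would favor $A$ under $X$ and $A'$ under $X'$. By Lemma 1, no monotone rule can do both throughout these regions.

### 4.2 A student that attains the bound

---

**Algorithm 1**

**1. Input:** the sample, its levels, and a width $h$ with $1/h$ an integer.

**2. Training stage:** Partition $\mathbb T$ into cubic cells $Q$ of side $h$. Let $g$ equal, on each cell, the number $g_Q$ of high points in that cell.

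**3. Testing stage:** Report $\hat p(x)=\frac1n\#\{i:g(X_i)\le g(x)\}$.

---

This $g$ is the unique minimizer of $\frac12\sum_Qg_Q^2-\sum_{i\text{ high}}g(X_i)$ among cellwise constant functions. Algorithm 1 is therefore a monotone student with one rule, and its objective ignores the low points.

## 5 Analysis

Fix $d\ge1$, $m\ge2$ and $\rho\in(0,1)$. Constants may depend on $d,m,\rho,L,\varepsilon,J$, but not on $n$, $K$ or $f$.

### 5.1 Finite-Sample Bounds

**Theorem 1.** *There is $L_0=L_0(d,m,\rho)$ such that the following holds for $L\ge L_0$. For every $\varepsilon\in(0,1)$ and $J\ge1$ there is $c>0$ such that, whenever $1\le K\le cn$, every monotone student with $J$ rules satisfies*
$$\sup_{x:\,p(x)\le\varepsilon}|\hat p(x)-p(x)|\ \ge\ c\,\min\bigg\{1,\Big(\frac{e^{(I-\varepsilon)K}\log n}{n}\Big)^{\frac1{d+2}}\bigg\}$$
*with probability at least $1-\varepsilon$, for some $f\in\mathcal F$.*

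The error thus occurs at small $p$-values, where a detector operates.

**Theorem 2.** *For every $L\ge1$ and $\varepsilon\in(0,1)$ there are constants $A,C$ with the following property. Let $1\le K<n$, and put*
$$h_*=A\Big(\frac{e^{(I+\varepsilon)K}\log n}{n}\Big)^{\frac1{d+2}}.$$
*For every $f\in\mathcal F$, Algorithm 1 with $h=1/\lceil1/h_*\rceil$ satisfies $\sup_x|\hat p(x)-p(x)|\le Ch_*$ with probability at least $1-\varepsilon$.*

### 5.2 The Consistency Threshold

Let $e(n,K)$ be the infimum of the uniform errors that a monotone student with one rule can guarantee with probability $1/2$ for all $f\in\mathcal F$.

**Corollary 3.** *Let $L\ge L_0$ and $K=K_n=o(n)$.*

*(a) $e(n,K)=O((\log n/n)^{1/(d+2)})$ if and only if $K$ is bounded. No estimator of any kind has a better worst-case rate on $\mathcal F$.*

*(b) If $K/\log n\to\ell<1/I$, then $e(n,K)=n^{-(1-\ell I)/(d+2)+o(1)}$.*

*(c) Suppose $\liminf K/\log n>1/I$. For every sequence of monotone students with a bounded number of rules, there are a fixed $f\in\mathcal F$ and $c>0$ such that, for infinitely many $n$, the uniform error is at least $c$ with probability at least $1/2$.*

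#### Remarks

(1) Part (c) applies to RankAD with $m=3$ and $K=\lfloor\sqrt n\rfloor$. In the uniform norm, quantization is therefore not harmless. Since $I(\rho)\to\infty$ as $\rho\to0$, the same failure occurs for some regular density whenever $\liminf K/\log n>0$ and $K=o(n)$.

(2) Theorem 1 also holds on the cube with the ordinary distance. The perturbations in its proof lie in the interior. In Lemma 3(a) below, the points near the boundary form a vanishing fraction of the sample.

(3) The sample itself still contains the information needed to estimate $p$. The obstacle is the monotone objective. Least squares regression on the levels, for instance, is not covered.

(4) We make no claim about pointwise or integrated error, or about growing $m$. Theorem 2 shows that the lower bound is sharp among monotone students. It does not show that the ranking SVM attains it.

## 6 Conclusions

We found the optimal uniform accuracy of monotone students trained on $K$-NN ranks with a fixed number of levels, over regular Lipschitz densities. Their effective sample size is $ne^{-(I+o(1))K}$, and it is attained by leaving the low points out of the objective. No change of model class or regularizer removes this loss. Avoiding it requires bounded $K$, finer quantization, or a training procedure outside the monotone class.

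## Appendix: Proofs of Theorems

We begin with two facts about the teacher. Given $0<E_1<E_2<\cdots$, put
$$W=\frac1K\sum_{j=1}^K(E_j/K)^{1/d}.$$

**Lemma 2.** *Fix $u\in(0,1)$ and $\varepsilon>0$.*

*(a) If the $E_j$ are $n$ times the order statistics of $n'$ uniform variables, where $K\le n'\le n$, then*
$$P(W\le\kappa u^{1/d})\le Ce^{-(I(u)-\varepsilon)K}.$$

*(b) If the $E_j$ are the arrival times of a unit-rate Poisson process, then*
$$H(u):=P(W\le\kappa u^{1/d})\ge ce^{-(I(u)+\varepsilon)K}.$$

*The constants depend only on $d,u,\varepsilon$.*

**Proof.** In both cases $W=S^{1/d}V$, where $S=E_K/K$ is independent of
$$V=\frac1K\Big(1+\sum_{j<K}U_j^{1/d}\Big),$$
and the $U_j$ are i.i.d. uniform.

(a) Chernoff's bound gives $P(S\le s)\le e^{-K(s-1-\log s)}$ for $s\le1$. It also gives $P(V\le z)\le e^{-K\Lambda(z)}$. Take a grid $u=s_0<\dots<s_k=1$. The event in question is covered by $\{S\le u\}$, $\{V\le\kappa u^{1/d}\}$, and the events
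$$\{S\le s_{l+1},\ V\le\kappa(u/s_l)^{1/d}\},\qquad 0\le l<k.$$
For a sufficiently fine fixed grid, each has probability at most $e^{-(I(u)-\varepsilon)K}$, by continuity.

(b) Let $s$ attain the minimum defining $I(u)$. The event contains $\{S\le s,\ V\le\kappa(u/s)^{1/d}\}$. By Cramér's theorem and continuity of $\Lambda$, this has probability at least $e^{-(I(u)+o(1))K}$. Finally, $H(u)>0$ for each fixed $K$. ∎

The definition of $H(u)$ makes sense for all $u>0$, and $H$ is nondecreasing.

**Lemma 3.** *Fix $\eta,\varepsilon\in(0,1)$.*

*(a) There is $K_0$ such that $P(|\hat t/t_f-1|\le\eta)\ge1-\varepsilon$ whenever $K_0\le K\le n/K_0$ and $f\in\mathcal F$.*

*(b) For any $K_0$ there is $C$ such that $P(1/C\le\hat t\le C)\ge1-\varepsilon$ whenever $K<K_0$, $n\ge C$ and $f\in\mathcal F$.*

**Proof.** Condition on $X_1=x$, and let $D_j$ be its neighbor distances. The variables $E_j=nP(B(x,D_j))$ are $n$ times uniform order statistics. For $r\le1/2$ we have $P(B(x,r))=vr^df(x)(1+O(r))$. Also $D_K\to0$ in probability as $K/n\to0$. Hence, uniformly over $\mathcal F$,
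$$\hat f_1/f(X_1)=(\kappa/W)^d(1+o_P(1)).$$
For bounded $K$, the variables $\log W$ are tight. Markov's inequality, applied to the number of $\hat f_i$ outside $[1/C,C]$, gives (b).

As $K\to\infty$, we have $W\to\kappa$ in probability. By Markov's inequality, the fraction of indices with $|\hat f_i/f(X_i)-1|>\eta/4$ then tends to zero in probability. Moreover, for some $c>0$ independent of $f$,
$$P\big(f(X)\le(1+\tfrac\eta2)t_f\big)\ge\tfrac1m+c,\qquad P\big(f(X)\le(1-\tfrac\eta2)t_f\big)\le\tfrac1m-c.$$
Indeed, the first probability is $1$ unless $f$ attains $(1+\eta/4)t_f$. In that case the Lipschitz condition gives a ball of fixed radius on which $t_f<f<(1+\eta/2)t_f$. The second bound is symmetric. Chebyshev's inequality transfers both bounds to the sample, and (a) follows. ∎

### Proof of Theorem 1

We construct $N$ densities and show that a successful student would identify the true one from the few points that can affect the high labels. Decreasing $\varepsilon$ strengthens the theorem, so assume $\varepsilon<I$. Put $\gamma=I-\varepsilon/2$.

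**Step 1: the densities.** Write $x^{(1)}$ for the first coordinate. Let
$$f_0(x)=a+b|x^{(1)}|,\qquad a\in(0,1),\quad b=4(1-a).$$
Its threshold is $t=\sqrt{a^2+b/m}$. By continuity we can choose $a$ so that $a=\rho t$.

Choose $\eta\in(0,1/2)$ so small that
$$\rho_\eta:=\rho\,\frac{1+3\eta}{1-\eta}<1,\qquad I(\rho_\eta)\ge I-\frac\varepsilon8,\qquad\delta:=\frac{\eta a}{3b}\le\frac\varepsilon{12}.$$
Let $\psi(\zeta)=(1-|\zeta|_\infty)_+$. Define the *core* to be the cube $|\zeta|_\infty\le r_d$ that carries half the mass of $\psi$, and put $\lambda=3b/(1-r_d)$.

For $0<h\le3b\delta/(4\lambda)$, let $N=\lfloor\delta/2h\rfloor$. For $1\le l\le N$ set
$$x_l=(\delta+(2l-1)h,0,\dots,0),\qquad\psi_l^\pm(x)=\psi\big((x\mp x_l)/h\big).$$
These bumps are supported on cubes with disjoint interiors inside $\{\delta\le|x^{(1)}|\le2\delta\}$. For $\theta\in\{\pm1\}^N$ define
$$f_\theta=f_0+\lambda h\sum_l\theta_l(\psi_l^+-\psi_l^-).$$

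We check that $f_\theta\in\mathcal F$. It is $(b+\lambda)$-Lipschitz and takes values in $[a,a+b/2]$. On the cubes it is at most $a(1+\eta)<t$, and the perturbation has integral zero. So its threshold is still $t$, and condition 3 holds.

On a line parallel to the first axis, $f_\theta$ is piecewise linear, with slopes of magnitude at least $b$. The solutions of $f_\theta=s$ on this line lie in two intervals of length $2\lambda h/b$. These intervals meet a number of linear pieces bounded in terms of $d$. Condition 2 follows by Fubini's theorem. The resulting $L_0$ depends only on $d,m,\rho$.

On the cubes, the $p$-value is at most the mass of $\{|x^{(1)}|\le3\delta\}$. This is at most $12\delta\le\varepsilon$.

Call $(z^+,z^-)=(x_l+h\zeta,\,-x_l+h\zeta')$ an *admissible pair of type $l$* if $\zeta,\zeta'\in[-1,1]^d$ and exactly one of them lies in the core. For such a pair,
$$\theta_l\big(f_\theta(z^+)-f_\theta(z^-)\big)\ge\lambda h(1-r_d)-2bh=bh.$$
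Each line parallel to the first axis passes through all values in $[a,a+b/2]$. Thus
$$P(s<f_\theta(X)\le s')\ge a(s'-s)/(b+\lambda)$$
for $s<s'$ in that range. The two $p$-values of an admissible pair therefore differ by at least $c_2h$, where $c_2=ab/(b+\lambda)$.

Consequently, if the student's error on the cubes is less than $c_2h/2$, its selected score satisfies
$$\theta_l\big(g(z^+)-g(z^-)\big)>0\quad\text{for all $l$ and all admissible pairs of type $l$.}\tag{1}$$

**Step 2: generating the sample.** Give each index independently a *type*. Each type $l\in\{1,\dots,N\}$ has probability $\eta ah^d\int\psi$, and type $0$ has the remaining probability.

An index of type $0$ receives a position from the sub-probability density
$$f_0-\frac{\eta a}2\sum_l(\psi_l^++\psi_l^-)\ \ge\ \frac a2,$$
after normalization.

An index $i$ of type $l\ge1$ is *movable*. It receives an admissible pair of *candidates* $(z_i^+,z_i^-)$ as follows. A fair coin decides which of $\zeta,\zeta'$ lies in the core, and both are drawn from $\psi/\int\psi$ conditioned accordingly. Each then has marginal density $\psi/\int\psi$.

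Let $Z$ denote all these types, positions and candidates. Its law does not depend on $\theta$. A *configuration* is a choice of sign, and hence of candidate, for every movable index. Put $\beta=\lambda h/(\eta a)\le1/4$. If the signs are independent, and equal $+$ with probability $\frac12+\theta_l\beta$ for type $l$, then the configuration is an i.i.d. sample from $f_\theta$.

Let $X^+$ and $X^-$ be the configurations with all signs $+$ and all signs $-$. Each is an i.i.d. sample whose density is at most $a(1+2\eta)$ on $\{|x^{(1)}|\le3\delta\}$.

**Step 3: few indices can affect the labels.** Take $K_0\ge2$ from Lemma 3(a), with failure probability $\varepsilon/4$. Enlarge it so that
$$\big(K/(K-1)\big)^{d+1}(1+2\eta)\le1+3\eta\qquad\text{for }K\ge K_0.$$
If $K<K_0$, call every movable index *exposed*. For $K\ge K_0$, put
$$\tau=r((1-\eta)t),\qquad R=\min\{K\tau,\delta/3\}.$$
Call a point of a configuration *crowded* if its average $K$-NN distance is at most $\tau$ and its $K$ nearest neighbors lie within distance $R$. Call a movable index $i$ *exposed* if, for some sign $\sigma$, a crowded point of $X^\sigma$ lies within distance $R$ of $z_i^\sigma$. Exposure depends only on $Z$.

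Let $\mathcal E$ be the event that every ball of radius $\delta/3$ contains at least $K+1$ points of type $0$. Cover $\mathbb T$ by finitely many cubes of diameter at most $\delta/3$. Chebyshev's inequality then gives $P(\mathcal E)\ge1-\varepsilon/4$ when $K\le cn$ and $c$ is small.

**Lemma 4.** *Let $K\ge K_0$, and suppose $\mathcal E$ holds. If two configurations $X,X'$ agree on the exposed indices and $\hat t(X)\ge(1-\eta)t$, then they have the same $\mathcal D$.*

**Proof.** Suppose $G_j(X)\le\tau$. Its $K$-th neighbor is within $K\tau$, and by $\mathcal E$ also within $\delta/3$. So $X_j$ is crowded.

Suppose some candidate $z_i^\sigma$ lies in $B(X_j,R)$. Candidates of opposite signs are at least $2\delta$ apart, so this ball contains none of sign $-\sigma$. Every point of $X$ in the ball is therefore a point of $X^\sigma$. Hence $X_j$ is a crowded point of $X^\sigma$, and $i$ is exposed.

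It follows that $X$ and $X'$ agree inside $B(X_j,R)$. In particular, $X'_j=X_j$ and $G_j(X')=G_j(X)$. By symmetry, the set $\{j:G_j\le\tau\}$ is the same in both configurations, with the same positions and values of $G_j$. Its members thus have the same levels in both.

Since $\hat t(X)\ge(1-\eta)t$, fewer than $n/m$ indices lie outside this set. They are all low in both configurations. ∎

**Lemma 5.** *For each $l\ge1$, the expected number of exposed indices of type $l$ is at most $Cnh^de^{-\gamma K}$, where $C$ does not depend on $h$.*

**Proof.** This is immediate for $K<K_0$. Otherwise fix a movable index $i$, its candidates, and a sign $\sigma$. Condition also on the position $x=X_j^\sigma\in B(z_i^\sigma,R)$ of an index $j$, allowing $j=i$. The ball $B(x,R)$ lies in $\{|x^{(1)}|\le3\delta\}$.

Consider $n-2$ points of $X^\sigma$ with indices other than $i$ and $j$. If $x$ is crowded, its distances $D_1,\dots,D_{K-1}$ to the nearest of these points are at most $R$, and their sum is at most $K\tau$.

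Let $E_k$ be $n$ times the mass of $B(x,D_k)$ under the density of $X^\sigma$. These are scaled uniform order statistics. When $x$ is crowded, $E_k\le nva(1+2\eta)D_k^d$. The statistic $W$ formed from these $K-1$ values then satisfies
$$W\le\Big(\frac{nva(1+2\eta)}{K-1}\Big)^{1/d}\frac{K\tau}{K-1}\le\kappa\rho_\eta^{1/d}.$$
By Lemma 2(a), this has probability at most $Ce^{-(I-\varepsilon/4)K}$.

The expected number of indices $j$ with $X_j^\sigma\in B(z_i^\sigma,R)$ is at most $1+2anvR^d\le CK^{d+1}$. So $i$ is exposed with conditional probability at most
$$CK^{d+1}e^{-(I-\varepsilon/4)K}\le C'e^{-\gamma K}.$$
The expected number of indices of type $l$ is at most $Cnh^d$, which completes the proof. ∎

**Step 4: a short list of hypotheses.** For $1\le k\le N$, let $\theta^k$ equal $+1$ in coordinate $k$ and $-1$ elsewhere. Let $\theta^0\equiv-1$. Take i.i.d. uniform variables $\xi_1,\dots,\xi_n$, independent of everything else, and put
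$$\omega=(Z,\ \text{the signs of the exposed indices},\ \xi_1,\dots,\xi_n).$$
Write $P_k$ for the law of $\omega$ under $\theta^k$.

The laws $P_k$ and $P_0$ differ only in the exposed signs of type $k$. Each such sign contributes $2\beta\log\frac{1+2\beta}{1-2\beta}\le16\beta^2$ to the divergence. Lemma 5 gives
$$\mathrm{KL}(P_k\|P_0)\le Cnh^{d+2}e^{-\gamma K}.\tag{2}$$

From $\omega$ we build a configuration $X^{[k]}$ for every $k$. Exposed indices keep their recorded signs. An unexposed index $i$ of type $l\ge1$ takes the sign $+$ exactly when $\xi_i\le\frac12+\theta_l^k\beta$. Under $P_k$, the configuration $X^{[k]}$ is an i.i.d. sample from $f_{\theta^k}$.

Let $\mathcal L(\omega)$ be the set of $k\in\{1,\dots,N\}$ such that:

- (i) $\mathcal E$ holds and $\hat t(X^{[k]})\ge(1-\eta)t$, a requirement omitted when $K<K_0$;
- (ii) the output of at least one of the $J$ rules on $X^{[k]}$ satisfies (1) for $\theta^k$.

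We claim that $|\mathcal L|\le J$. Suppose distinct $k,k'\in\mathcal L$ satisfy (ii) with the same rule, and let $g,g'$ be its outputs. They order the pairs of type $k$ oppositely, so $g\ne g'$. If $K<K_0$, the two configurations coincide, and this is already a contradiction.

Otherwise Lemma 4 shows that the configurations have the same $\mathcal D$. Consider an index $j$, of type $l$, whose position differs between them. Because both use the same $\xi_j$, we have $\theta_l^k=-\theta_l^{k'}$, and $j$ has sign $\theta_l^k$ in $X^{[k]}$ and sign $\theta_l^{k'}$ in $X^{[k']}$. By (1),
$$g(X_j^{[k]})>g(X_j^{[k']}),\qquad g'(X_j^{[k']})>g'(X_j^{[k]}).$$
Lemma 1 now gives $g=g'$, a contradiction. This proves the claim.

**Step 5: Fano's inequality.** Let $\pi=\frac1N\sum_kP_k(k\in\mathcal L)$. The same average under $P_0$ is at most $J/N$. Applying data processing to the event $\{k\in\mathcal L\}$, with $k$ uniform, and using (2), we get
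$$\pi\log(N/J)\le\log2+Cnh^{d+2}e^{-\gamma K}.\tag{3}$$
Choose
$$w=\min\{1,\ e^{(I-\varepsilon)K}\log n/n\},\qquad h=c_1w^{1/(d+2)},$$
with $c_1$ a small constant. Since $\log(1/w)\ge\frac12\log n-IK$, we have
$$nh^{d+2}e^{-\gamma K}\le c_1^{d+2}e^{-\varepsilon K/2}\log n\le Cc_1^{d+2}\big(1+\log(1/w)\big).$$
On the other hand,
$$\log(N/J)\ge\log\frac\delta{4Jc_1}+\frac{\log(1/w)}{d+2}.$$
For small enough $c_1$, (3) gives $\pi\le\varepsilon/2$. So some $k$ has $P_k(k\in\mathcal L)\le\varepsilon/2$.

Under this $P_k$, condition (i) fails with probability at most $\varepsilon/2$. An error below $c_2h/2$ on the cubes implies (ii), and therefore has probability at most $\varepsilon$. Since $p\le\varepsilon$ on the cubes, the theorem follows. ∎

### Proof of Theorem 2

We compare each cell count with counts in homogeneous Poisson processes. The constant $A\ge2$ is chosen in Step 3.

The error never exceeds $1$. By enlarging $C$, we may therefore assume that $n$ is large and $h_*$ is smaller than any required constant. Then
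$$h_*/2\le h\le h_*,\qquad h\ge n^{-1/(d+2)},\qquad K\le(\log n)/I.$$

**Step 1: the threshold.** Choose $\eta\in(0,1)$ so small that
$$I\Big(\frac{\rho(1-\eta)}{(1+\eta)^2}\Big)\le I+\frac\varepsilon4,\qquad(1+\eta)\Big(I+\frac\varepsilon2\Big)<I+\varepsilon.$$
Lemma 3 gives a deterministic interval $[t_0,t_1]$ that contains $\hat t$ with probability at least $1-\varepsilon/2$. For $K\ge K_0$ it is $[(1-\eta)t_f,(1+\eta)t_f]$, and otherwise it is $[1/C,C]$.

Use Lemma 2(b) in the first case and positivity of $H$ in the second. In both cases,
$$H(s/t')\ge ce^{-(I+\varepsilon/2)K}\quad\text{for }s\ge(1-\eta)\min f\text{ and }t'\le(1+\eta)t_1.\tag{4}$$
Consider the grid of thresholds $t_0(1+h)^j$, $j\ge0$, up to the first one that exceeds $t_1$. It has $O(1/h)$ elements. For each grid value $t'$, we have $R:=Kr(t')\le C(\log n)^2n^{-1/d}\le h/4$.

**Step 2: comparison with Poisson processes.** Take a unit-rate Poisson process of points $(x,y)\in\mathbb T\times[0,\infty)$. The $n$ points with the smallest values of $y/f(x)$ project to an i.i.d. sample from $f$. The $n$-th smallest value lies in $[n(1-h),n(1+h)]$ with probability at least $1-1/(nh^2)$. We work on this event.

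Let $\Pi^s$ be the projection of the points with $y\le ns$. It is a Poisson process of intensity $ns$. For a cell $Q$, let $f_Q$ be the density at its center and put $s_Q^\pm=f_Q(1\pm L_1h)$. For a suitable constant $L_1$, the sample contains $\Pi^{s_Q^-}$ and is contained in $\Pi^{s_Q^+}$ throughout the $h$-neighborhood of $Q$.

Let $Y(Q,s,t')$ count the points of $\Pi^s$ in $Q$ whose average $K$-NN distance in $\Pi^s$ is at most $r(t')$. This count depends only on points within distance $R$ of $Q$, and it cannot decrease when points are added. If $t'$ is the grid value with $t'\le\hat t<(1+h)t'$, then
$$Y(Q,s_Q^-,(1+h)t')\le g_Q\le Y(Q,s_Q^+,t').\tag{5}$$
By the Mecke formula,
$$\mu:=EY(Q,s,t')=nsh^dq,\qquad q=H(s/t').\tag{6}$$

**Step 3: concentration.** Fix $Q$, $s=s_Q^\pm$ and a grid value $t'$. Divide $Q$ into equal subcubes $\Delta$ of side between $2R$ and $4R$. Let $Y_\Delta$ be the contribution of $\Delta$ to $Y$. Let $N_\Delta$ be the number of points of $\Pi^s$ in $\Delta$, which is Poisson with mean $\nu\le CK^{d+1}$.

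We have $Y_\Delta^k\le Y_\Delta N_\Delta^{k-1}$, and $\|N_\Delta+1\|_r\le C(\nu+r)$ for $r\ge1$. The Mecke formula and Hölder's inequality give, for $k\ge2$,
$$EY_\Delta^k\le\nu q^{1-\eta}\,\|N_\Delta+1\|_{(k-1)/\eta}^{k-1}\le\nu q^{1-\eta}\,k!\,M^{k-1},\qquad M=CK^{d+1}.$$

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). If independent variables satisfy $\sum_iE|\chi_i|^k\le\frac{k!}2\mathcal VM^{k-2}$ for all $k\ge2$, then
$$P\Big(\Big|\sum_i(\chi_i-E\chi_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(\mathcal V+Mx)}\Big).$$
Color the subcubes by the parities of their $d$ indices. Subcubes of one color are at least $2R$ apart, so their contributions are independent. Apply the inequality to each color, with $\mathcal V=2M\mu q^{-\eta}$ and $x=h\mu/2^d$. This gives
$$P(|Y-\mu|>h\mu)\le2^{d+1}\exp\Big(-\frac{c\,nh^{d+2}q^{1+\eta}}{K^{d+1}}\Big)\le2^{d+1}\exp(-c'A^{d+2}\log n).$$
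The last step uses (4), the choice of $\eta$, and $h\ge h_*/2$. The constant $c'$ does not depend on $A$.

There are $O(h^{-d-1})=O(n)$ triples $(Q,s,t')$. For $A$ large enough, all the counts are within a factor $1\pm h$ of their means with probability at least $1-1/n$.

**Step 4: from counts to $p$-values.** Since $H$ is nondecreasing, (5) and (6) now give $g_Q>g_{Q'}$ whenever $(1-h)s_Q^->(1+h)s_{Q'}^+$. Thus there is a constant $L_2$ such that
$$f(x)\ge f(x')+L_2h\quad\Longrightarrow\quad g(x)>g(x').$$
Let $F_n$ and $F$ be the empirical and true distribution functions of $f(X)$. For all $x$,
$$F_n(f(x)-L_2h)\le\hat p(x)\le F_n(f(x)+L_2h).$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|F_n-F|\le h$ with probability at least $1-2e^{-2nh^2}$. Since $p=F\circ f$, condition 2 yields
$$\sup_x|\hat p(x)-p(x)|\le(1+LL_2)h.$$
As $nh^2\ge n^{d/(d+2)}$, the total failure probability is at most $\varepsilon$ for large $n$. ∎

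### Proof of Corollary 3

Part (b) and the equivalence in (a) follow from Theorems 1 and 2 with $\varepsilon$ arbitrarily small.

For $K=1$, every movable index is exposed, and the proof of Theorem 1 does not use monotonicity. Taking $J=1$ and $g=\hat p$ gives the lower bound in (a) for arbitrary estimators.

For (c), choose $\varepsilon<1/2$ so that $(I-\varepsilon)K\ge\log n$ for large $n$. Then $w=1$ and $h=c_1$ in Step 5 of the proof of Theorem 1. The $N$ densities used there no longer depend on $n$, so one of them witnesses the bound for infinitely many $n$. ∎
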